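\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tr}{\mathrm{trade}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}

\title{The Price of Truthful Arrivals in the Online Housing Market}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the online housing market of \citet{Lesca}, agents come and go, and each wants to exchange her item for a better one. We ask how many agents can trade under an individually rational mechanism in which nobody gains by arriving late or misreporting her preferences. Suppose that stays last between $1$ and an integer $\Delta\geq3$, that every agent ranks her own item last, and that at least a fraction $x\leq1/2$ of the agents can be put into pairs whose stays overlap. We prove that the largest expected fraction of trading agents that a randomized mechanism knowing $x$ and $\Delta$ can guarantee is $\Theta(x^2/\log(1+x\Delta))$. For $x=1/2$ this is $\Theta(1/\log\Delta)$, whereas Lesca's scheduled mechanism guarantees only $O(1/\Delta)$, even with a random schedule. The loss comes from combining truthful arrivals with individual rationality. If departures must be truthful instead of arrivals, or if individual rationality is dropped, a fraction $\Omega(x)$ can trade whatever the lengths of the stays.
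\end{abstract}

\section{Introduction}

In a housing market \citep{SS}, every agent owns one indivisible item and ranks all the items, and no money changes hands. When all agents are present together, the top trading cycle (TTC) procedure is individually rational, Pareto efficient and strategy-proof. \citet{Lesca} introduced an online version, in which each agent is present during a time window and must receive her item when she leaves. An agent can then manipulate her window as well as her ranking, by arriving late or by leaving early.

Lesca showed that each of these manipulations can be prevented without giving up individual rationality. His mechanisms partition the agents and run TTC within each group. Against late arrivals, he fixes a schedule of time intervals in advance and groups the agents who depart in the same interval. These results are axiomatic, and the mechanism that never exchanges anything satisfies the same axioms. It is therefore natural to ask how much trade the axioms leave room for.

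We answer this question for late arrivals. Stays have length between $1$ and $\Delta$. To isolate the effect of timing, we count trading agents on instances where everybody ranks her own item last, while requiring the axioms on all preference profiles. Suppose that at least a fraction $x\leq1/2$ of the agents can be put into disjoint pairs with overlapping windows. Among individually rational randomized mechanisms that are truthful for preferences and arrivals, and that may depend on $x$ and $\Delta$, the best guarantee on the expected fraction of trading agents is
\[
\Theta\!\left(\frac{x^2}{\log(1+x\Delta)}\right),
\]
with absolute constants.

Take $x=1/2$. We show that schedules guarantee only $O(1/\Delta)$. A mechanism that forecasts each departure from the previous ones reaches $\Omega(1/\log\Delta)$, and it still just runs TTC on the groups of a partition. No mechanism improves on this by more than a constant factor. This includes mechanisms that form groups according to preferences and mechanisms in which agents trade repeatedly, two extensions that Lesca proposes as future work.

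Early departures behave differently. A greedy pairing is individually rational, is truthful for preferences and departures, and lets a fraction $x/2$ trade with no bound on the stays. The two incentive properties have symmetric definitions, but only one of them has a cost that grows with $\Delta$.

\subsection*{Outline}

Section~\ref{secRelated} discusses earlier work, and Section~\ref{secPrelim} gives the model and the main theorem. Section~\ref{secApp} analyzes schedules and constructs the new mechanism. Section~\ref{secLimit} proves the matching impossibility. Section~\ref{secRelax} shows that the dependence on $\Delta$ disappears when either requirement is changed.

\section{Related Works}\label{secRelated}

\subsection{Incentives in Dynamic Markets}

The closest work is \citet{Lesca}, from which we take the model and the incentive properties. He proves that his serial dictatorships are never truthful for arrivals, and gives two individually rational mechanisms that are, based on the partitions $\theta$ and $\zeta$. To our knowledge, no worst-case guarantee or general impossibility has been published on the amount of trade under truthful arrivals in this model.

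Misreported arrivals and departures are a standard concern in online auctions \citep{HKMP}. In the double auctions of \citet{BPD}, a bid is admitted according to what would have happened had it arrived earlier. Our appointments follow the same principle without prices, as does $\theta$. \citet{ALO} study the value of knowing departure times in stochastic matching markets, and how to elicit them. \citet{BJS} and \citet{CG} study incentives on the arrival position in random order models, where the requirement is that no position be more likely to be selected than another. Pairing agents with overlapping windows, without incentives, is a special case of fully online matching \citep{Huang}. \citet{OR} prove limits on strategy-proof repeated trading in a model where agents collect several items and have no time windows.

\subsection{Online Prediction}

Our forecaster combines two known ideas: multiplicative weights \citep{LW}, and a threshold that grows after a miss and shrinks after a hit, as in adaptive conformal prediction \citep{GC}. Prediction sets are usually judged by their coverage and their size \citep{Srinivas}. Here the cost is instead the number of sets that contain any one point. Our problem also resembles selective prediction \citep{Drucker,QV}, where a forecaster chooses when to make a single prediction. The impossibility uses the averaging principle of \citet{Yao}, and Lemma~\ref{lemOverlap} shortens preference lists in the manner of characterizations of TTC \citep{Ma}.

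\section{Preliminary}\label{secPrelim}

An instance $I$ consists of a finite set of $n\geq1$ agents, with names taken from $\mathbb{N}$. Agent $i$ has an item $e_i$, a \emph{window} $[a_i,d_i]\subseteq[0,\infty)$ with $a_i<d_i$, and a strict order $\succ_i$ on the items of $I$. All arrival and departure times are distinct. The \emph{stay} of $i$ is $d_i-a_i$. The truncation $I_{<t}$ keeps the agents with $a_i<t$, with their windows, and restricts their preferences to the items kept.

A deterministic \emph{online algorithm} $\A$ assigns the items of each instance one-to-one to its agents. Agent $i$ must receive the item of an agent who arrives before $d_i$, and $\A_i(I)=\A_i(I_{<d_i})$ must hold. A \emph{mechanism} is a probability distribution over such algorithms. It may use the agents' names.

\begin{definition}
A mechanism is \emph{individually rational} ($IR$) if on every instance, with probability one, no agent receives an item that she ranks below her own.

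Suppose that $I'$ is obtained from $I$ by changing the preferences of one agent $i$ and replacing her window by $[a_i',d_i']\subseteq[a_i,d_i]$. This change is \emph{unprofitable} if, for every item $e$, the probability that $i$ receives an item $\succeq_i e$ is at least as large in $I$ as in $I'$. A mechanism is $a$-$IC$ if all changes with $d_i'=d_i$ are unprofitable. It is $d$-$IC$ if all changes with $a_i'=a_i$ are unprofitable, and $WIC$ if all changes that keep the window are unprofitable.
\end{definition}

For deterministic mechanisms these are Lesca's definitions. Both $a$-$IC$ and $d$-$IC$ imply $WIC$. The mechanisms that we construct satisfy their incentive property for every outcome of their random choices.

\begin{example}\label{exGreedy}
Agents $1,2,3$ have windows $[0,1]$, $[2,3]$ and $[0.5,4]$. All rank their own item last, and $e_2\succ_3e_1$. Consider the rule that pairs each unpaired departing agent with an unpaired agent who is present, and lets them swap if both agree. It gives $e_1$ to agent $3$. By arriving at time $2.5$ she would obtain $e_2$, so this rule is not $a$-$IC$.
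\end{example}

An agent \emph{trades} if she leaves with an item other than her own. Let $\tr(\A,I)$ be the expected number of agents who trade. Let $\OPT(I)$ be the largest number of agents covered by disjoint pairs with intersecting windows. Corollary~\ref{corBench} will show that $\tr(\A,I)\leq\frac32\OPT(I)$ for every $IR$ and $WIC$ mechanism, so little is lost by using pairs as the benchmark.

\begin{definition}
An instance is \emph{$\Delta$-bounded} if all stays lie in $[1,\Delta]$. It is \emph{$x$-liquid} if $\OPT(I)\geq xn$, and \emph{eager} if every agent ranks her own item last. We write
\[
v(x,\Delta)=\sup_{\A}\ \inf_I\ \frac{\tr(\A,I)}{n},
\]
where $\A$ ranges over the $IR$ and $a$-$IC$ mechanisms, and $I$ over the eager, $\Delta$-bounded, $x$-liquid instances.
\end{definition}

Throughout, $\Delta\geq3$ is an integer and $\log$ is the logarithm in base $2$. Our main result follows from Propositions~\ref{propForecast} and~\ref{propLimit}.

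\begin{theorem}\label{thmMain}
For every integer $\Delta\geq3$ and every $0<x<1$,
\[
\frac{1}{1600}\cdot\frac{x^2}{\log(1+x\Delta)}\ \leq\ v(x,\Delta)\ \leq\ \frac{150}{1-x^2}\cdot\frac{x^2}{\log(1+x\Delta)}.
\]
\end{theorem}

Recall that in TTC each remaining agent points to the owner of her favorite remaining item. The agents on a cycle receive the items they point to and are removed, and this is repeated. On a fixed set of agents, TTC is individually rational and strategy-proof \citep{SS,Roth}. On an eager instance, an agent points to herself only if nobody else remains. Hence at least $g-1$ agents trade in a group of size $g$.

\section{Appointment Procedures}\label{secApp}

In Example~\ref{exGreedy}, the arrival time of an agent determines whom she meets. We avoid this by giving her at most one appointment, chosen without looking at arrival times. If she arrives after her appointment, she is not given another.

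\begin{definition}
An \emph{appointment rule} assigns to each agent $i$ of each instance a \emph{host} $h(i)$, in such a way that:
\begin{enumerate}
\item[(i)] $d_{h(i)}\leq d_i$ and $h(h(i))=h(i)$;
\item[(ii)] when $d_j<d_i$, whether $h(i)=j$ depends only on $d_i$ and on the set of departure times that are at most $d_j$.
\end{enumerate}
Agent $i$ \emph{attends} if $h(i)\neq i$ and $a_i<d_{h(i)}$. The \emph{appointment procedure} groups each agent $j$ such that $h(j)=j$ with the attending agents whose host is $j$, and runs TTC in each group. All other agents keep their items.
\end{definition}

\begin{proposition}\label{propApp}
Every appointment procedure is online, $IR$ and $a$-$IC$. On an eager instance, the number of agents who trade is at least the number who attend.
\end{proposition}

\begin{proof}
The truncation $I_{<t}$ contains every agent who departs by time $t$. By (ii), agent $i$ therefore has the same host $j$ in $I$ and in $I_{<d_i}$. All members of the group of $j$ arrive before $d_j\leq d_i$, so by (ii) this group is also the same in both instances. Thus $i$ receives the same item in both, and the procedure is online. It is $IR$ because TTC is.

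Now let $i$ delay her arrival and change her preferences. No host changes, and no other agent changes her attendance. So either $i$ is in the same group as before, or she is in no group and keeps her item. She does not gain in the first case because TTC is strategy-proof, nor in the second because it is $IR$.

Finally, a group of size $g$ has exactly $g-1$ attending agents, and at least $g-1$ of its members trade on an eager instance.
\end{proof}

\subsection{The Scheduled Departure Partition}

Lesca's partition $\theta$ is an appointment procedure. A schedule is a family of disjoint time intervals, fixed in advance. If $d_i$ lies in one of these intervals, then $h(i)$ is the first agent to depart in that interval. Otherwise $h(i)=i$. No choice of schedule gives a good guarantee.

\begin{proposition}\label{propTheta}
For every probability distribution over schedules, there are arbitrarily large eager, $\Delta$-bounded, $\frac23$-liquid instances on which the expected number of agents who trade under $\theta$ is at most $\frac{4n}{3\Delta}$.
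\end{proposition}

\begin{proof}
The \emph{triple at $o$} consists of three agents with windows
\[
[o,\,o+1],\qquad[o+2,\,o+3],\qquad[o+\tfrac52,\,o+2+\Delta].
\]
Call $o$ \emph{lucky} if some interval of the schedule contains $[o+3,o+2+\Delta]$ but not $o+1$. The last two agents can be grouped only if $o$ is lucky: their departures must lie in one interval, and both must arrive before the first departure in that interval.

If $o$ is lucky and $2\leq o'-o\leq\Delta-1$, then the interval that makes $o$ lucky contains both $o'+1$ and $o'+3$, so $o'$ is not lucky. Hence, for any $b$, at most one of the $\lceil\Delta/2\rceil$ offsets $b,b+2,b+4,\ldots$ in $[b,b+\Delta-1]$ is lucky. One of them is therefore lucky with probability at most $2/\Delta$. Place a triple at such an offset for each of $b=0,3\Delta,6\Delta,\ldots$, as many times as desired. The triples are disjoint in time, and each contributes at most $4/\Delta$ trading agents in expectation.
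\end{proof}

Lesca's other $a$-$IC$ partition, $\zeta$, makes no exchange on these instances, since it needs three agents to be present at once.

\subsection{Forecasting the Next Departure}

To do better, we guess at each departure when the next one will occur. Agents who depart at a guessed time become candidates for an appointment with the agent who is leaving now. The guesses must usually be right. Since an agent has only one appointment, it is also important that no time be guessed too often.

Algorithm~\ref{algForecast} achieves both within a \emph{block} of $B$ consecutive integers. It reads an increasing sequence $s_1<\cdots<s_m$ of integers of the block, and after reading $s_k$ it outputs a forecast $D(s_k)$. The pair $(s_k,s_{k+1})$ is a \emph{hit} if $s_{k+1}\in D(s_k)$, and a \emph{miss} otherwise.

\begin{algorithm}[ht]
\caption{Forecasts within a block}\label{algForecast}
\textbf{Input}: A block of $B$ integers, an integer $q\geq6$, and $s_1<\cdots<s_m$ in the block.
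\begin{algorithmic}[1]
\STATE $W\leftarrow3B$, and $w(y)\leftarrow1$ for every $y$ in the block.
\FOR{$k=1$ \textbf{to} $m$}
\IF{$k>1$}
\STATE $W\leftarrow(1-1/q)W$ if $s_k\in D(s_{k-1})$, and $W\leftarrow2W$ otherwise.
\ENDIF
\STATE $D(s_k)\leftarrow$ the longest interval $\{s_k+1,\ldots,y\}$ of the block, possibly empty, whose total weight under $w$ is at most $W$.
\STATE $w(y)\leftarrow(1+1/q)\,w(y)$ for every $y\in D(s_k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lemForecast}
On every input, Algorithm~\ref{algForecast} makes at most $3m/q$ misses, and every integer belongs to at most $q\log(1+8B/q)$ forecasts.
\end{lemma}

\begin{proof}
Let $W_k$ and $w_k$ be the values used to compute $D(s_k)$, and put
\[
\Phi_k=W_k+\sum_{y>s_k}w_k(y),
\]
where $y$ ranges over the block. Then $\Phi_1\leq4B$. We claim that $\Phi_{k+1}\leq\Phi_k$.

If $(s_k,s_{k+1})$ is a hit, the weights grow by at most $W_k/q$ in total, and $W$ falls by $W_k/q$. If it is a miss, then $W$ grows by $W_k$, and the weights beyond $s_{k+1}$ do not change. The integers $s_k+1,\ldots,s_{k+1}$ leave the sum, and by maximality of $D(s_k)$ their total weight under $w_k$ exceeds $W_k$. This proves the claim. In particular, $W_k\leq4B$ for all $k$.

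Suppose that there are $S$ hits and $F\geq1$ misses. Then $W_m=3B\cdot2^F(1-1/q)^S\leq4B$. For $q\geq6$ we have $(1-1/q)^{-q}\leq3<(3/2)^3$. Therefore
\[
(3/2)^F\ \leq\ \tfrac34\cdot2^F\ \leq\ (1-1/q)^{-S}\ \leq\ (3/2)^{3S/q},
\]
which gives $F\leq3m/q$.

Now suppose that $y$ belongs to the forecasts made at steps $k_1<\cdots<k_\ell$. If $\ell<q$, then $\ell\leq\min(q,B)\leq q\log(1+8B/q)$, because $\log(1+z)\geq\min(1,z)$ for $z\geq0$. If $\ell\geq q$, let $k=k_{\ell-q+1}$. The $q$ integers $s_{k_{\ell-q+2}},\ldots,s_{k_\ell},y$ are distinct and lie in $(s_k,y]$. Each forecast is an interval starting just after the current point, so all $q$ of them belong to the forecasts made at steps $k_1,\ldots,k_{\ell-q+1}$. They thus lie in $D(s_k)$, and each has weight at least $(1+1/q)^{\ell-q}$ under $w_k$. Hence
\[
q\,(1+1/q)^{\ell-q}\leq W_k\leq4B.
\]
Since $(1+1/q)^q\geq2$, we obtain $\ell\leq q+q\log(4B/q)=q\log(8B/q)$.
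\end{proof}

\subsection{The Forecast Partition}

The \emph{slot} of agent $i$ is $\lfloor d_i\rfloor$. A slot is \emph{occupied} if it is the slot of some agent, and its \emph{leader} is then the first agent to depart in it. Given $x$ and $\Delta$, set
\[
q=\lceil24/x\rceil,\qquad B=2\Delta,\qquad R=\lfloor q\log(1+8B/q)\rfloor\geq1.
\]
The \emph{forecast partition} is the appointment procedure of one of the following two rules, each chosen with probability $1/2$.

\paragraph{Local rule.} The host of each agent is the leader of her own slot.

\paragraph{Forecast rule.} The following random choices are made independently before the market opens. The integers are cut into blocks of length $B$ with a uniformly random shift. Each integer is colored red or blue by a fair coin. An index $r$ is drawn uniformly from $\{1,\ldots,R\}$.

In each block, run Algorithm~\ref{algForecast} on the occupied slots. For an integer $y$, let $c(y)$ be the $r$-th smallest occupied slot $s$ such that $y\in D(s)$, if there is one. If $y$ is blue and $c(y)$ exists and is red, then the host of every agent of slot $y$ is the leader of $c(y)$. Every other agent is her own host.

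\begin{proposition}\label{propForecast}
Let $0<x\leq1$. For every outcome of its random choices, the forecast partition is online, $IR$ and $a$-$IC$ on all instances. On every eager, $\Delta$-bounded, $x$-liquid instance, the expected number of agents who trade is at least
\[
\frac{x^2\,n}{1600\log(1+x\Delta)}.
\]
\end{proposition}

\begin{proof}
The local rule is clearly an appointment rule. The forecast rule satisfies (i) because $c(y)<y$ and agents of red slots are their own hosts. It satisfies (ii) because whether $c(y)=s$ depends only on $y$ and on the occupied slots up to $s$. Proposition~\ref{propApp} gives the first claim, and it remains to count the attending agents. Let $m$ be the number of occupied slots.

Under the local rule, all $n-m$ agents who are not leaders attend. Indeed, stays are at least $1$, so $a_i\leq d_i-1<\lfloor d_i\rfloor\leq d_{h(i)}$.

For the forecast rule, call two consecutive occupied slots $s<s'$ a \emph{good pair} if the leader of $s'$ arrives before the leader of $s$ departs. Let $G$ be the number of good pairs. We claim that
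\begin{equation}\label{eqGood}
G\geq xn/2-2(n-m).
\end{equation}
Take $\OPT(I)/2\geq xn/2$ disjoint pairs of agents with intersecting windows. In each pair, the agent $i$ who leaves last arrives before her partner departs. She therefore arrives before the departure of her immediate predecessor $j$ in the order of departures. If $i$ and $j$ are both leaders, their slots form a good pair, and distinct agents $i$ give distinct good pairs. An agent who is not a leader plays the role of $i$ at most once and that of $j$ at most once. This proves \eqref{eqGood}.

A good pair satisfies $s'-s\leq\Delta$, because stays are at most $\Delta$. Its two slots thus lie in the same block with probability at least $1/2$. By Lemma~\ref{lemForecast}, there are at most $3n/q\leq xn/8$ misses over all blocks, whatever the shift. So the expected number of good pairs that are hits is at least
\[
G/2-xn/8\ \geq\ xn/8-(n-m).
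\]
Fix the shift and such a pair $(s,s')$. The forecasts depend neither on $r$ nor on the colors. By Lemma~\ref{lemForecast}, $s$ is one of at most $R$ slots whose forecast contains $s'$. Hence, with probability $1/(4R)$, we have $c(s')=s$, with $s$ red and $s'$ blue. In that case the leader of $s'$ attends.

Averaging the two rules, the expected number of attending agents is at least
\[
\frac{n-m}{2}+\frac{1}{8R}\Bigl(\frac{xn}{8}-(n-m)\Bigr)\ \geq\ \frac{xn}{64R}.
\]
Finally, $q\leq25/x$ and $8B/q\leq x\Delta$, so $R\leq(25/x)\log(1+x\Delta)$.
\end{proof}

\section{A Matching Impossibility}\label{secLimit}

We now turn to arbitrary mechanisms. The proof of the impossibility uses only $\Delta$-bounded instances. It therefore applies even to mechanisms that are defined, and required to be $IR$ and $a$-$IC$, on these instances alone.

\subsection{Two Consequences of Truthfulness}

One could try to repair Example~\ref{exGreedy} by letting agent $3$ take $e_1$ first and later pass it to agent $2$. The next lemma rules this out, even when everybody would be glad to accept.

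\begin{lemma}\label{lemOverlap}
Under an $IR$ and $WIC$ mechanism, with probability one, each agent receives the item of an agent whose window intersects hers.
\end{lemma}

\begin{proof}
Nobody receives an item that arrives after she leaves. So suppose, for a contradiction, that agent $i_1$ receives $e_{i_0}$ with positive probability although $d_{i_0}<a_{i_1}$.

Say that an agent is \emph{fixed on} an item of another agent if she ranks it first and her own item second. If an agent receives such an item $e$ with positive probability, she still does after her preferences are replaced by ones fixed on $e$. Otherwise, with the new preferences, she would gain by reporting the old ones. We begin by fixing $i_1$ on $e_{i_0}$.

Suppose that we have distinct agents $i_0,\ldots,i_k$, and an instance with the original windows in which $i_\ell$ is fixed on $e_{i_{\ell-1}}$ for $1\leq\ell\leq k$, and $i_k$ receives $e_{i_{k-1}}$ with positive probability. Then some agent $j\neq i_k$ receives $e_{i_k}$ with positive probability. By $IR$, $j$ is not among $i_1,\ldots,i_{k-1}$. If $j\neq i_0$, we fix $j$ on $e_{i_k}$, set $i_{k+1}=j$, and repeat. There are finitely many agents, so we eventually reach an instance $I'$ in which $j=i_0$.

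Since the mechanism is online, $i_0$ also receives $e_{i_k}$ with positive probability in $I'_{<d_{i_0}}$. Take an individually rational outcome of this truncation in which she does. Agent $i_k$ belongs to the truncation and has lost her item, so she receives $e_{i_{k-1}}$. Then $i_{k-1}$ belongs to the truncation and has lost her item, and so on down the chain. In particular $i_1$ belongs to the truncation, which contradicts $d_{i_0}<a_{i_1}$.
\end{proof}

\begin{corollary}\label{corBench}
Every $IR$ and $WIC$ mechanism satisfies $\tr(\A,I)\leq\frac32\OPT(I)$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lemOverlap}, a trading cycle of length $\ell\geq2$ contains $\lfloor\ell/2\rfloor$ disjoint pairs with intersecting windows. These pairs cover at least $2\ell/3$ agents.
\end{proof}

Call an agent \emph{isolated} if her window intersects no other window. The next lemma shows that, with respect to isolated agents, every mechanism behaves as if a newcomer had only one appointment. A chance to trade uses up part of her total probability even if she is not there to take it.

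\begin{lemma}\label{lemBudget}
Consider an $IR$ and $a$-$IC$ mechanism. Let $j_1,\ldots,j_k$ be isolated agents of an instance $J$, in chronological order, where $j_k$ is the last agent of $J$. Let $u$ be an agent outside $J$, and fix a preference profile on $J\cup\{u\}$. Choose $d>d_{j_k}$, and times $t_\ell\in(a_{j_\ell},d_{j_\ell})$ for $1\leq\ell\leq k$.

Let $J_\ell$ consist of the agents of $J$ who arrive before $d_{j_\ell}$, together with $u$ with window $[t_\ell,d]$, all with the restrictions of the fixed preferences. If $p_\ell$ is the probability that $u$ receives $e_{j_\ell}$ in $J_\ell$, then
\[
p_1+\cdots+p_k\leq1.
\]
\end{lemma}

\begin{proof}
Let $K$ be the instance on $J\cup\{u\}$ in which $u$ has window $[t_1,d]$ and a ranking that begins with $e_{j_k}\succ_u\cdots\succ_ue_{j_1}$. The other agents have the fixed preferences. Let $K_\ell=K_{<d_{j_\ell}}$. In $K_\ell$, the favorite item of $u$ is $e_{j_\ell}$. Moreover, $u$ can turn $K_\ell$ into $J_\ell$ by arriving at $t_\ell$ and changing her preferences. By $a$-$IC$, she receives $e_{j_\ell}$ in $K_\ell$ with probability at least $p_\ell$.

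Since $j_\ell$ is isolated in $J$, every agent of $K_\ell$ other than $u$ departs by time $d_{j_\ell}$. A deterministic online algorithm gives each such agent the same item in $K$ as in $K_\ell$. If it gives $e_{j_\ell}$ to $u$ in $K_\ell$, then in $K$ it must give $e_{j_\ell}$ either to $u$ or to an agent who arrives after $d_{j_\ell}$. The second case has probability zero by Lemma~\ref{lemOverlap}. So in $K$, agent $u$ receives $e_{j_\ell}$ with probability at least $p_\ell$, for every $\ell$. These $k$ events are disjoint.
\end{proof}

\subsection{A Market with a Hidden End}

To use Lemma~\ref{lemBudget}, we need a market in which an agent's true trading opportunity looks like many earlier ones. Algorithm~\ref{algPhase} generates one \emph{phase} of such a market. It draws a hidden end point $Z$ and places short-lived hosts one after another. Some of them are joined by a guest, whose departure is more than halfway to the end point. The mechanism will be unable to tell the departure of the next guest from the end of the whole phase.

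\begin{algorithm}[ht]
\caption{A random phase}\label{algPhase}
\textbf{Input}: $x\in(0,1)$, $H=\lfloor(\Delta-1)/2\rfloor$, and a pool of $H+2$ names.
\begin{algorithmic}[1]
\STATE Order the pool uniformly at random. New agents take their names in this order.
\STATE Draw $Z$ uniformly from $\{1,\ldots,H\}$, and set $s\leftarrow0$.
\WHILE{$s<Z$}
\STATE Add a \emph{host} with window $[2s,2s+1]$.
\IF{an independent coin with success probability $x$ succeeds}
\STATE Draw $y$ uniformly among the $\lceil(Z-s)/2\rceil$ integers with $(s+Z)/2<y\leq Z$.
\STATE Add a \emph{guest} with window $[2s+\frac12,2y+1]$, and set $s\leftarrow y+1$.
\ELSE
\STATE $s\leftarrow s+1$. \COMMENT{This host is isolated.}
\ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

All stays in a phase lie in $[1,\Delta]$, and the only intersections of windows are between a guest and her host. Departures occur at distinct times in $\{1,3,\ldots,2H+1\}$. A phase thus has at most $H+1$ agents, and the last name of the ordered pool is never used. We denote this name by $u^*$.

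Fix, once and for all, a strict order on all items $e_j$, $j\in\mathbb{N}$, for each name. In the rest of this section, agents have the restrictions of these orders as their preferences. We first show that the expected trade in a phase is bounded independently of $\Delta$.

\begin{lemma}\label{lemFew}
Let a random phase, translated in time, follow a fixed instance whose agents have other names and have all departed. Under an $IR$ and $a$-$IC$ mechanism, the expected number of agents of the phase who trade is at most $4x/(1-x)$.
\end{lemma}

\begin{proof}
At any moment when nobody is present, the agents who have left have received exactly the items that they brought. Hence an isolated host keeps her item, and a host and her guest either swap or keep their items. It suffices to bound the expected number of swaps by $2x/(1-x)$.

A \emph{history} $\pi$ is the list of names and windows generated up to and including the addition of some host. Let $s=s(\pi)$ be the value of the counter at that moment, and let $U(\pi)$ be the set of names of the pool not used in $\pi$. For $s<z\leq H$, let $P(\pi,z)$ be the probability that $\pi$ occurs and $Z=z$. If the guests of $\pi$ were generated with values $(s_1,y_1),\ldots,(s_g,y_g)$, then
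\[
P(\pi,z)=C(\pi)\prod_{k=1}^g\frac{\mathbf{1}[\,z<2y_k-s_k\,]}{\lceil(z-s_k)/2\rceil}.
\]
Here $C(\pi)$ is the product of $1/H$ and the probabilities of the names and coins, and it does not depend on $z$. The conditions $y_k\leq z$ and the earlier tests of the while loop hold automatically, since $z>s$. Thus \emph{$P(\pi,z)$ is nonincreasing in $z$ on $\{s+1,\ldots,H\}$}.

For $u\in U(\pi)$ and $s<y\leq H$, consider two events:
\begin{itemize}
\item $X(\pi,u,y)$: the history $\pi$ occurs, and its last host is joined by a guest named $u$ who departs at $2y+1$;
\item $Y(\pi,u,y)$: the history $\pi$ occurs, its last host is isolated, $u^*=u$ and $Z=y$.
\end{itemize}
Given $\pi$, the next name and the name $u^*$ are each uniform on $U(\pi)$, independently of $Z$ and of the other draws. Therefore $\Pr[Y(\pi,u,y)]=(1-x)P(\pi,y)/|U(\pi)|$, and
\[
\Pr[X(\pi,u,y)]=\frac{x}{|U(\pi)|}\sum_{\substack{y\leq z<2y-s\\ z\leq H}}\frac{P(\pi,z)}{\lceil(z-s)/2\rceil}.
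\]
The sum has at most $y-s$ terms. By monotonicity, each is at most $2P(\pi,y)/(y-s)$. Hence
\begin{equation}\label{eqCompare}
\Pr[X(\pi,u,y)]\leq\frac{2x}{1-x}\,\Pr[Y(\pi,u,y)].
\end{equation}

Consider the instance made of the fixed earlier agents, the agents of $\pi$, and $u$ with window $[2s+\frac12,2y+1]$. Let $p(\pi,u,y)$ be the probability that $u$ receives the item of the last host of $\pi$ in this instance. On the event $X(\pi,u,y)$, this instance is exactly the truncation of the market at the departure of $u$. So the expected number of swaps is
\begin{align*}
\sum_{\pi,u,y}\Pr[X(\pi,u,y)]\,p(\pi,u,y)
&\leq\frac{2x}{1-x}\sum_{\pi,u,y}\Pr[Y(\pi,u,y)]\,p(\pi,u,y)\\
&=\frac{2x}{1-x}\ \E\Bigl[\sum_{\pi\in\mathcal{L}}p(\pi,u^*,Z)\Bigr],
\end{align*}
where the inequality is \eqref{eqCompare}, and $\mathcal{L}$ is the set of histories that occur and whose last host is isolated.

The sum inside the expectation is always at most $1$. Indeed, if $\mathcal{L}$ is nonempty, apply Lemma~\ref{lemBudget} to the isolated hosts of the phase. Take $J$ to be the market up to the last of them, $u=u^*$, $d=2Z+1$, and $t_\ell$ the midpoint of the window of the $\ell$-th isolated host. The numbers $p_\ell$ are then the terms of the sum, and every window $[t_\ell,d]$ has length in $[1,\Delta]$.
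\end{proof}

On the other hand, the expected size of a phase grows with $\Delta$.

\begin{lemma}\label{lemLong}
The expected number $\nu$ of hosts in a phase satisfies $\nu\geq\ln(1+xH)/(6.2\,x)$. The expected number of guests is $x\nu$.
\end{lemma}

\begin{proof}
The second claim holds because each host is joined by a guest with probability $x$. For the first, let $\varphi(r)=\ln(1+x\max(r,0))$. Over a phase, $\varphi(Z-s)$ falls from $\varphi(Z)$ to $0$. Note that $\varphi(r)-\varphi(r-1)\leq x$ for every $r$.

Consider an iteration that starts with $Z-s=r\geq1$. Without a guest, $r$ becomes $r-1$. With a guest, it becomes $r'-1$, where $r'=Z-y$ is uniform on $\{0,\ldots,c-1\}$ and $c=\lceil r/2\rceil$. Since $x\leq1$ and $r'\leq r$, we have $\varphi(r)-\varphi(r')\leq\ln\frac{1+r}{1+r'}$. Using $1+r\leq3c$ and $\ln(c!)\geq c\ln c-c$, we get
\[
\E[\varphi(r)-\varphi(r')]\leq\ln(3c)-\frac{\ln(c!)}{c}\leq1+\ln3.
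\]
Conditionally on $Z$ and on the past, the expected fall in one iteration is thus at most $x+x(1+\ln3)\leq3.1x$. Summing over the at most $H$ iterations gives $\E[\varphi(Z)]\leq3.1x\nu$. Finally, $\varphi$ is concave on $[0,H]$ with $\varphi(0)=0$, so $\E[\varphi(Z)]\geq\varphi(H)\,\E[Z]/H\geq\varphi(H)/2$.
\end{proof}

\begin{proposition}\label{propLimit}
Let $0<x<1$, let $\A$ be an $IR$ and $a$-$IC$ mechanism, and fix any preference order for each name. There are arbitrarily large $\Delta$-bounded, $x$-liquid instances $I$ with these preferences such that
\[
\tr(\A,I)\leq\frac{150\,x^2\,n}{(1-x^2)\log(1+x\Delta)}.
\]
In particular, these instances can be taken to be eager.
\end{proposition}

\begin{proof}
Let $I$ consist of $M$ independent phases with disjoint pools, started at times $0,2\Delta,4\Delta,\ldots$. Later phases do not affect the items received in earlier ones. Applying Lemma~\ref{lemFew} to each phase, conditionally on the previous ones, gives $\E[\tr(\A,I)]\leq4xM/(1-x)$.

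The value $\OPT(I)$ is twice the number of guests. By Lemma~\ref{lemLong} and the law of large numbers, $n/M\to(1+x)\nu$ and $\OPT(I)/M\to2x\nu$ in probability. Since $2x/(1+x)>x$, for all large $M$ the event
\[
\OPT(I)\geq xn\quad\text{and}\quad n\geq0.99\,(1+x)\nu M
\]
has probability at least $0.99$. Some instance $I$ in this event therefore satisfies
\[
\frac{\tr(\A,I)}{n}\leq\frac{4x}{0.99^2\,(1-x^2)\,\nu}\leq\frac{25.4\,x^2}{(1-x^2)\ln(1+xH)}.
\]
For integers $\Delta\geq3$ we have $H\geq\Delta/4$. By concavity, $\ln(1+xH)\geq\frac14\ln(1+x\Delta)\geq0.17\log(1+x\Delta)$. The bound follows because $25.4/0.17<150$.
\end{proof}

This completes the proof of Theorem~\ref{thmMain}. Letting $\Delta$ grow shows that, without bounds on the stays, no positive fraction of trading agents can be guaranteed for any $x<1$. Taking $x=1/\Delta$ gives instances with $\tr(\A,I)=O(\OPT(I)/\Delta)$. The liquidity assumption is therefore needed for a logarithmic guarantee.

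\section{Changing One Requirement}\label{secRelax}

We finish with two simple mechanisms, which show that Proposition~\ref{propLimit} needs both of its hypotheses. Neither of them uses $x$ or $\Delta$.

\subsection{Truthful Departures}

The \emph{greedy arrival partition} processes the agents as they arrive. If an unpaired agent is present, the newcomer is paired with her. Otherwise the newcomer waits. TTC is run within each pair, and agents who are never paired keep their items.

\begin{proposition}\label{propGreedy}
The greedy arrival partition is online, $IR$ and $d$-$IC$. On every eager instance, at least $\OPT(I)/2$ agents trade.
\end{proposition}

\begin{proof}
At most one agent waits at any time, and a pair is formed while both its members are present. The procedure is thus well defined and online, and it is $IR$ because TTC is. Whether an agent is paired on arrival, and with whom, depends neither on her departure nor on her preferences. If she waits, her only possible partner is the next agent to arrive, and leaving early can only lose her this partner. Since TTC is strategy-proof and $IR$, the procedure is $d$-$IC$.

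Two agents who are never paired have disjoint windows. The pairs therefore form a maximal matching in the intersection graph of the windows, and cover at least $\OPT(I)/2$ agents. On an eager instance every pair swaps.
\end{proof}

\subsection{Dropping Individual Rationality}

In the \emph{offer procedure}, each name is declared a \emph{chooser} or a \emph{giver} by an independent fair coin. A chooser holds one item, initially her own, and leaves with the item that she holds. When a giver $j$ departs, $e_j$ is offered to the choosers who are present, in increasing order of their names. The first who prefers $e_j$ to the item she holds takes it, and $j$ leaves with the item given up. If nobody takes $e_j$, then $j$ keeps it.

\begin{proposition}\label{propOffer}
For every outcome of the coins, the offer procedure is online and $a$-$IC$. On every eager instance, at least $\OPT(I)/8$ agents trade in expectation.
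\end{proposition}

\begin{proof}
The procedure is online by construction. It never uses the arrival time or the preferences of a giver, so a giver cannot gain by changing them. By induction on the names, the decisions of a chooser do not depend on the reports of choosers with larger names. A chooser $i$ is offered exactly the items of the givers who depart during her window, except those taken by choosers with smaller names. This set does not depend on her preferences, and it can only shrink if she arrives later. When truthful, she receives her favorite item among this set and $e_i$. This proves $a$-$IC$.

Take $\OPT(I)/2$ disjoint pairs $\{i,j\}$ with $a_i<d_j<d_i$. With probability $1/4$, $i$ is a chooser and $j$ is a giver. In that case, either somebody takes $e_j$ and $j$ trades, or $i$ refuses $e_j$. If she refuses, she already holds an item that she prefers to $e_j$, and hence to $e_i$, so she trades.
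\end{proof}

\section{Conclusion and Future Works}

On eager, $\Delta$-bounded, $x$-liquid instances with $x$ bounded away from $1$, we have determined up to a constant factor how many agents can trade under $IR$ and $a$-$IC$. Table~\ref{tabSummary} summarizes the case $x=1/2$. For this objective, replacing a fixed schedule by forecasts reduces the loss from linear to logarithmic in $\Delta$. Repeated trading and preference-dependent groups can then gain at most a constant factor in the worst case.

\begin{table}[ht]
\centering
\caption{Worst-case expected fraction of trading agents on eager, $\Delta$-bounded, $\frac12$-liquid instances.}\label{tabSummary}
\begin{tabular}{lcccll}
\toprule
Mechanism & $IR$ & $a$-$IC$ & $d$-$IC$ & Fraction & \\
\midrule
Scheduled partition $\theta$, any random schedule & $\surd$ & $\surd$ & & $O(1/\Delta)$ & Prop.~\ref{propTheta}\\
Forecast partition & $\surd$ & $\surd$ & & $\Omega(1/\log\Delta)$ & Prop.~\ref{propForecast}\\
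Any $IR$ and $a$-$IC$ mechanism & $\surd$ & $\surd$ & & $O(1/\log\Delta)$ & Prop.~\ref{propLimit}\\
Greedy arrival partition & $\surd$ & & $\surd$ & $\geq1/4$ & Prop.~\ref{propGreedy}\\
Offer procedure & & $\surd$ & & $\geq1/16$ & Prop.~\ref{propOffer}\\
\bottomrule
\end{tabular}
\end{table}

Several questions remain. The impossibility relies on isolated agents, so it says nothing about $x=1$, where every agent can be paired. The forecast partition is randomized and is given $x$ and $\Delta$. We do not know whether the same guarantee is possible without this information, nor what deterministic mechanisms can guarantee. Finally, the positive results count the agents who improve on their endowment, and it would be interesting to measure also how much they improve.

\end{document}
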